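# When Is Online Learning with Primary and Secondary Losses Possible? A Characterization and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Shao (2020) asked whether a learner can match the best expert on a primary loss while doing no worse than the worst expert on a secondary loss. They gave an example where this fails, and then restricted the loss sequence. We ask which learning problems allow the goal with no such restriction. With $K$ experts and $T$ rounds, every problem has minimax regret either $O(\sqrt{T\log K})$ or $\Theta(T)$. When the advice is arbitrary, we identify the two cases exactly: the goal is achievable if and only if the two losses trade against each other at no more than one *exchange rate*. When the experts form a fixed pool described by a finite loss table, a similar test works for two experts. Our main result is that for larger pools the question is *undecidable*. This holds with fixed numbers of experts and outcomes, and when the two losses are classification error and false negatives. It even holds for a family of tables on which either Exponential Weights succeeds or every algorithm fails.

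## 1 Introduction

A recruiter who screens applicants with the help of several rules cares about the overall error rate. The applicants care mainly about wrongful rejections. Blum and Shao (2020) call these the primary and the secondary loss, and they propose a modest goal. The learner should have no regret to the best rule on the primary loss, and should treat the applicants no worse than the worst rule does.

They show by an example that even this goal can be out of reach. Their positive results assume that the secondary loss of an expert never runs far above a threshold on any time interval. That assumption concerns the order in which outcomes arrive, so the learner cannot check it in advance. What the learner does know in advance is the problem itself: the loss functions, and often the pool of rules. A single counterexample does not say whether that problem is affected. We therefore ask:

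> *For which learning problems can one match the best expert on the primary loss and the worst expert on the secondary loss?*

The question has two natural forms.

1. Given the two loss functions, can the goal be met whatever the experts advise?
2. Given a table of both losses for $K$ experts on finitely many outcomes, can the goal be met for these experts?

We answer the first question completely. We prove that no algorithm answers the second.

### 1.1 Contributions

**Two possible rates.** Every problem has a constant $\nu\ge0$ such that its minimax regret is within $\sqrt{8T\ln(4K)}$ of $\nu T$ for all $T$ (Theorem 1). If the goal is achievable at all, it is achievable at the usual rate for one loss.

**Our results in the "free" scenario.** Suppose the advice is arbitrary. An exchange rate is the amount of secondary loss saved per unit of primary loss added when moving between two Pareto optimal decisions, under some outcome distribution. The goal is achievable exactly when there is at most one exchange rate (Theorem 2).

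**Our results in the "fixed" scenario.** For a table with two experts, a pair of unequal exchange rates is again the only obstruction (Theorem 3). For larger tables, achievability is undecidable (Theorem 4). We construct tables of one fixed size that differ on only one outcome. On each of them, either Exponential Weights has regret $O(\sqrt T)$ on both losses without looking at the secondary loss, or every algorithm has regret $\Omega(T)$. No algorithm can tell which.

The theorem also covers the threshold form of the question in Blum and Shao, where all experts are promised to finish with secondary loss at most $cT$. In that form, both the promise and the goal are finite lists of linear inequalities.

### 1.2 Related work

The closest work is Blum and Shao (2020). Our Lemma 2 abstracts their two-phase counterexample. A similar obstruction appears in Mannor, Tsitsiklis and Yu (2009) for long-term constraints. Later work avoids it by restricting how the comparator spends its budget over time (Liakopoulos et al., 2019; Braverman et al., 2025). Simultaneous guarantees for several proper losses are studied by Chernov and Vovk (2009) and Kleinberg et al. (2023). Proper losses have no exchange rate in our sense.

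Our goal is an approachability problem (Blackwell, 1956) with a non-convex target. Spinat (2002) characterizes approachable sets by the existence of a suitable subset, and Vieille (1992) relates the known-horizon problem to a differential game. Neither result gives a decision procedure. Mannor and Tsitsiklis (2009) prove NP-hardness for polyhedral targets. In Theorems 1 and 2 we steer the real play toward a simulated one. This is the extremal shift method of Krasovskii and Subbotin (1988), and the same idea underlies response-based approachability (Bernstein and Shimkin, 2015).

With one loss, finite games can be classified by their regret rate even under partial feedback (Bartók et al., 2014). The undecidability results of Ben-David et al. (2019), Caro (2021) and Hanneke and Yang (2023) concern classes over infinite domains. Those of Madani, Hanks and Condon (2003) and Velner (2015) concern games with states. Like Madani et al., we reduce from probabilistic automata. Andrade, Frongillo and Piliouras (2022) show that a particular learning dynamic can simulate a Turing machine, whereas we ask whether any successful algorithm exists.

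Our tables are finite and fully observed, and the game has no states. The reduction also cannot design the target set, because both benchmarks are determined by the experts available to the learner. Moreover, an average of successful algorithms is successful. For this reason our construction makes the adversary carry out the computation.

## 2 Model

An *instance* consists of:

- a compact metric space $\mathcal D$ of decisions and a finite set $\mathcal Y$ of outcomes;
- continuous losses $\ell^{(1)},\ell^{(2)}:\mathcal D\times\mathcal Y\to[0,1]$;
- experts $h=1,\dots,K$ with $K\ge2$, and a nonempty closed set $\mathcal X\subseteq\mathcal D^K$ of possible advice.

In round $t$, the learner $\mathcal A$ sees advice $\xi_t\in\mathcal X$, chooses a distribution $p_t$ over $\mathcal D$, and then sees an outcome $y_t$. We extend the losses to distributions by taking expectations, and write
$$L^{(i)}_{T,\mathcal A}=\sum_{t=1}^T\ell^{(i)}(p_t,y_t),\qquad L^{(i)}_{T,h}=\sum_{t=1}^T\ell^{(i)}(\xi_{t,h},y_t).$$
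The learner knows the instance and the horizon $T$.

### 2.1 Regret notions

The two regrets are
$$\mathrm{Reg}^{(1)}=L^{(1)}_{T,\mathcal A}-\min_hL^{(1)}_{T,h},\qquad \mathrm{Reg}^{(2)}=L^{(2)}_{T,\mathcal A}-\max_hL^{(2)}_{T,h}.$$
The minimax regret is
$$V_T=\inf_{\mathcal A}\ \sup_{(\xi_t,y_t)_{t\le T}}\ \max\{\mathrm{Reg}^{(1)},\mathrm{Reg}^{(2)},0\}.$$
An instance is *achievable* if $V_T=o(T)$.

For a threshold $c$, define $V^c_T$ in the same way with two changes. Replace $\mathrm{Reg}^{(2)}$ by $L^{(2)}_{T,\mathcal A}-cT$, and allow only sequences with $\max_hL^{(2)}_{T,h}\le cT$. Clearly $V_T^c\le V_T$.

We take $p_t$ to be a deterministic function of what the learner has seen. Further randomness does not help. On a fixed sequence the objective is convex in the learner's losses, so $p_t$ can be replaced by its mean.

Let $r(\xi,p,y)\in[-1,1]^{2K}$ have coordinates $r_{i,h}=\ell^{(i)}(p,y)-\ell^{(i)}(\xi_h,y)$. The objective equals $\Gamma(\sum_t r(\xi_t,p_t,y_t))$, where
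$$\Gamma(\rho)=\max\Big\{\max_h\rho_{1,h},\ \min_h\rho_{2,h},\ 0\Big\}.$$
The function $\Gamma$ is positively homogeneous and $1$-Lipschitz for $\|\cdot\|_\infty$.

### 2.2 Scenarios

In the "free" scenario, $\mathcal X=\mathcal D^K$. This is the usual protocol of prediction with expert advice, and the learner may choose a decision that no expert recommends.

In the "fixed" scenario, $\mathcal D=\{1,\dots,K\}$ and expert $h$ always advises $h$. The instance is then a finite *table* of loss pairs. This is the protocol of Blum and Shao, with the loss vectors taken from a known finite list.

## 3 Two possible rates without any assumption

Throughout the paper, $B_T=\sqrt{8T\ln(4K)}$.

**Theorem 1.** *For every instance there is $\nu\ge0$ such that $|V_T-\nu T|\le B_T$ for all $T$. In particular, the instance is achievable if and only if $V_T\le B_T$ for all $T$.*

We use a standard potential argument (see Cesa-Bianchi and Lugosi, 2006), proved in Appendix A.

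**Lemma 1.** *Let $\eta=\sqrt{\ln(4K)/(2T)}$. Let $\Delta_0=0$ and $\Delta_t=\Delta_{t-1}+u_t$ with $u_t\in[-2,2]^{2K}$. Put $g_t=\sinh(\eta\Delta_{t-1})$, coordinatewise. If $\langle g_t,u_t\rangle\le0$ for all $t\le T$, then $\|\Delta_T\|_\infty\le B_T$.*

*Proof of Theorem 1.* Fix positive integers $a,b$ and an algorithm $\mathcal G$ for horizon $bT$. We build an algorithm for horizon $aT$. It works in $T$ blocks, each with $a$ real rounds and $b$ simulated rounds of $\mathcal G$. Let $u_t$ be the average of $r$ over the real rounds of block $t$, minus its average over the simulated rounds. Define $g_t$ as in Lemma 1, and let
$$\mathrm{val}_t=\max_{\xi\in\mathcal X}\min_p\max_y\ \langle g_t,r(\xi,p,y)\rangle .$$

In a real round, play a minimizing $p$ for the advice received. This gives $\langle g_t,r\rangle\le\mathrm{val}_t$. In a simulated round, give $\mathcal G$ a maximizing $\xi$, and then the outcome that maximizes $\langle g_t,r\rangle$ against its choice. This gives $\langle g_t,r\rangle\ge\mathrm{val}_t$.

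Thus $\langle g_t,u_t\rangle\le0$. Lemma 1 and the properties of $\Gamma$ imply
$$V_{aT}/a\le V_{bT}/b+B_T .$$
Write $v_T=V_T/T$. Taking $\{a,b\}=\{1,N\}$ gives $|v_{NT}-v_T|\le B_T/T$. Hence $|v_T-v_N|\le B_T/T+B_N/N$. So $v_N$ converges to some $\nu$, and letting $N\to\infty$ proves the bound. ∎

## 4 Results in the "free" scenario

For a distribution $q$ over outcomes, let
$$F(q)=\{(\ell^{(1)}(p,q),\ell^{(2)}(p,q)):\ p\text{ a distribution over }\mathcal D\}.$$
This is a compact convex subset of the plane. Its Pareto front $P(q)$ is the set of its coordinatewise minimal points. The front is the graph of a continuous, convex, strictly decreasing function on a compact interval, which may be a single point. Every point of $F(q)$ is coordinatewise at least some point of $P(q)$.

We call $\pi>0$ an *exchange rate* if, for some $q$, two distinct points of $P(q)$ differ by a multiple of $(1,-\pi)$.

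**Theorem 2.** *Consider the "free" scenario with any $K\ge2$. If the losses have at most one exchange rate, then $V_T\le B_T$. Otherwise $V_T=\Theta(T)$.*

For example, take classification error and false negatives, and let the label be positive with probability $\theta\in(0,1/2)$. Rejecting gives the pair $(\theta,\theta)$ and accepting gives $(1-\theta,0)$. The rate $\theta/(1-2\theta)$ varies with $\theta$. So the goal is unachievable, even for a learner who may overrule all the experts.

Two continuous bounded proper scoring rules have no exchange rate, since forecasting $q$ minimizes both. Adding a separate decision that transfers loss between the two parties at a constant price creates exactly one rate.

### 4.1 Lower bound

The next lemma holds for any instance. A *regime* draws the advice from a finitely supported distribution on $\mathcal X$ and, independently, the outcome from some $q$. Draws are independent across rounds, and experts $3,\dots,K$ repeat the advice of expert 2. In such a round, the expected loss pair of any learner lies in $F(q)$.

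Call $v\in F(q)$ *supported* if it minimizes $\lambda v_1+v_2$ over $F(q)$ for some $\lambda>0$.

**Lemma 2.** *Suppose there are numbers $\alpha,\alpha'>0$ and $\pi>\pi'>0$, and three regimes with outcome distributions $q,q',q''$, such that:*

- *in the first, the mean loss pair of expert 1 is a supported point $v$ of $F(q)$, and that of expert 2 is $v+\alpha(1,-\pi)$;*
- *in the second, the mean loss pair of expert 1 is a supported point $v'$ of $F(q')$, and that of expert 2 is $v'+\alpha'(-1,\pi')$;*
- *in the third, the mean primary loss of expert 1 is the least possible in $F(q'')$.*

*Then $V_T=\Omega(T)$.*

*Proof.* Let $\lambda$ and $\lambda'$ support $v$ and $v'$. Comparing with expert 2 shows that $\lambda\ge\pi>\pi'\ge\lambda'$. Define $\kappa\in(0,1)$ by $\kappa\alpha\pi=(1-\kappa)\alpha'\pi'$.

Run the first regime for $\lceil\kappa T\rceil$ rounds. Continue with the third regime in world I, and with the second in world II. Fix an algorithm with worst-case regret $R$. Let $e\in\mathbb R^2$ be its expected loss pair minus that of expert 1 during the first phase.

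World I gives $e_1\le R$. Since $v$ is supported, $\lambda e_1+e_2\ge0$. Together these give $\lambda'e_1+e_2\ge-(\lambda-\lambda')R$. Let $E$ be the same difference over all $T$ rounds of world II. Since $v'$ is supported,
$$\lambda'E_1+E_2\ge-(\lambda-\lambda')R .$$

In world II, the expected primary loss of expert 2 is below that of expert 1 by $\gamma T-O(1)$, where $\gamma=\kappa\alpha(\pi/\pi'-1)>0$. Hence $E_1\le R-\gamma T+O(1)$. The variable $L^{(2)}_{T,2}-L^{(2)}_{T,1}$ has nonpositive mean and variance at most $T$. Its positive part therefore has mean at most $\sqrt T$, so $E_2\le R+\sqrt T$. Substituting gives $(1+\lambda)R\ge\lambda'\gamma T-O(\sqrt T)$. ∎

*Proof of the second part of Theorem 2.* Take chords of $P(q)$ and $P(q')$ with rates $\pi>\pi'$. By continuity, we may move their endpoints into the relative interiors of the fronts while keeping the rates in this order. All four endpoints are then supported.

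Assign to expert 1 the left endpoint of the first chord and the right endpoint of the second. Assign the other endpoints to expert 2. Each point is the mean loss pair of a finitely supported random decision, so this defines the first two regimes. For the third, fix an outcome and let all experts advise a minimizer of its primary loss. Now apply Lemma 2. ∎

### 4.2 Algorithm

Let $\pi$ be the unique exchange rate, or $1$ if there is none. Every front is then a possibly degenerate segment
$$P(q)=\{v(q)+b\,(-1,\pi):0\le b\le w(q)\}.$$
We can think of $b$ as an amount of primary advantage bought at price $\pi$. The algorithm simulates a learner who buys exactly as much as the expert who has bought the most, and steers the real play toward that simulation.

> **Algorithm 1.** Set $\Delta_0=0$ and $S_0=0$. For $t=1,\dots,T$:
>
> 1. Receive $\xi_t$. With $g_t$ as in Lemma 1, find a saddle point $(p_t,q_t)$ of $\min_p\max_q\langle g_t,r(\xi_t,p,q)\rangle$.
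> 2. Play $p_t$ and observe $y_t$.
> 3. For each $h$, choose $b_{t,h}\in[0,w(q_t)]$ such that $v(q_t)+b_{t,h}(-1,\pi)$ is coordinatewise at most the loss pair of $\xi_{t,h}$ under $q_t$.
> 4. Set $S_t=\max_h\sum_{s\le t}b_{s,h}$. Choose $\tilde p_t$ whose loss pair under $q_t$ is $v(q_t)+(S_t-S_{t-1})(-1,\pi)$.
> 5. Set $\Delta_t=\Delta_{t-1}+r(\xi_t,p_t,y_t)-r(\xi_t,\tilde p_t,q_t)$.

*Proof of the first part of Theorem 2.* Step 4 is possible because $0\le S_t-S_{t-1}\le w(q_t)$. In the simulated play $(\xi_t,\tilde p_t,q_t)$, the learner's total loss pair is $\sum_tv(q_t)+S_T(-1,\pi)$.

By Step 3, its first coordinate is at most the simulated primary loss of every expert. Its second coordinate is at most the simulated secondary loss of an expert attaining $S_T$. Hence $\Gamma(\sum_tr(\xi_t,\tilde p_t,q_t))=0$.

The saddle point property gives $\langle g_t,\Delta_t-\Delta_{t-1}\rangle\le0$. By Lemma 1, the real regret is at most $B_T$. ∎

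## 5 Results in the "fixed" scenario

Let EW denote Exponential Weights on the primary loss, with $p_{t,h}\propto\exp(-L^{(1)}_{t-1,h}/\sqrt t)$. Its regret is known to be small in both directions (see Cesa-Bianchi and Lugosi, 2006; Gofer and Mansour, 2016). Appendix A includes a proof.

**Lemma 3.** *On every sequence, EW satisfies $|\mathrm{Reg}^{(1)}|\le(1+\ln K)\sqrt T$.*

### 5.1 Two experts

Let $\delta(q)\in\mathbb R^2$ be the loss pair of expert 2 minus that of expert 1 under $q$.

**Theorem 3.** *A table with two experts is unachievable if and only if there are $q,q'$ and distinct $\pi,\pi'>0$ such that $\delta(q)$ is a positive multiple of $(1,-\pi)$ and $\delta(q')$ is a positive multiple of $(-1,\pi')$.*

*Proof.* Suppose such $q,q'$ exist. After swapping the experts and the two distributions if necessary, $\pi>\pi'$. Lemma 2 applies with $q''=q$.

Now suppose they do not exist. Let $W$ be the convex set of all $\delta(q)$, and consider the open quadrants $\{x_1>0>x_2\}$ and $\{x_1<0<x_2\}$.

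If $W$ meets both quadrants, all its points in them lie on one line $x_2=-\pi x_1$. By convexity, all of $W$ lies on that line. Then $\pi\ell^{(1)}+\ell^{(2)}$ is the same for both experts. By Lemma 3, EW is within $O(\sqrt T)$ of the best primary expert on both losses.

Otherwise, by symmetry, $W$ misses the first quadrant named above. Separation gives $a,b\ge0$, not both zero, with $ax_1\le bx_2$ on $W$. If $b=0$, always following expert 2 meets the goal. If $b>0$, expert 2 has the larger value of $b\ell^{(2)}-a\ell^{(1)}$ in every round. Therefore
$$\mathrm{Reg}^{(2)}\le L^{(2)}_{T,\mathcal A}-L^{(2)}_{T,2}\le\tfrac ab\big(L^{(1)}_{T,\mathcal A}-L^{(1)}_{T,2}\big)\le\tfrac ab\,\mathrm{Reg}^{(1)},$$
and EW meets the goal. ∎

### 5.2 Many experts

We use the following result, stated here for column vectors. We write $\mathbf e_i$ for unit vectors and $\mathbf 1$ for the all-ones vector.

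**Fact** (Rote, 2024, Theorem 1(d)). *Let $d=28$ and $\beta=\mathbf e_1-\mathbf 1/d$. There are fixed rational column-stochastic $d\times d$ matrices $A_1,A_2$ for which the following problem is undecidable. Given a rational probability vector $x_0$, is there a word $w=a_1\cdots a_n$ over $\{1,2\}$ with $\beta^\top A_wx_0>0$, where $A_w=A_{a_n}\cdots A_{a_1}$?*

We call such a word *accepted*. We allow the empty word. This does not affect undecidability, since the question for nonempty words reduces to the inputs $A_1x_0$ and $A_2x_0$. Note that $\|\beta\|_\infty\le1$, $\|\beta\|_1\le2$ and $\beta^\top\mathbf 1=0$.

**Theorem 4.** *From $x_0$ one can compute a rational table with $K=5928$ experts and $180$ outcomes, of which only one outcome depends on $x_0$, such that:*

1. *If some word is accepted, then $V_T\ge V_T^{c}=\Omega(T)$ for $c=1/2$.*
2. *If no word is accepted, then EW satisfies $\max\{\mathrm{Reg}^{(1)},\mathrm{Reg}^{(2)}\}\le C\sqrt T$ for every $T$ and every sequence, where $C$ is an absolute constant.*

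*Hence it is undecidable whether a table is achievable. It is also undecidable whether $V_T^c=o(T)$.*

The table trades the two losses at rate $3$ on "up" outcomes and at rate $1$ on "down" outcomes. Whenever the best cumulative primary loss rises and falls back, a learner who tracks it gains secondary slack. The adversary can avoid this by faithfully simulating the automaton. A simulation that ends in acceptance lowers the secondary benchmark, and the learner has no slack to pay for it. An unfaithful simulation can also lower the benchmark, but only by less than the slack it gives away.

**Coordinates and modes.** There are five *registers* $0,\dots,4$, each with $d$ coordinates. There are eight *modes*. Six are transfer modes $m=(u\to v)$, each with a matrix $Q_m$:

| mode | $0\to1$ | $0\to2$ | $1\to3$ | $2\to3$ | $3\to0$ | $0\to4$ |
|---|---|---|---|---|---|---|
| $Q_m$ | $A_1$ | $A_2$ | $I$ | $I$ | $I$ | $I$ |

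A transfer mode uses registers $u$ and $v$. The mode "in" uses only register 0, and the mode "out" uses only register 4. Each mode $m$ also has one private coordinate, again denoted $m$.

Let $J$ be the set of all $5d+8$ coordinates. Let $J_m$ consist of the private coordinate of $m$ and the coordinates of its registers. For distinct modes, $J_m\cap J_{m'}$ is empty or a single register.

For $z\in\mathbb R^J$, let $z^u$ be its block in register $u$. For $x\in\mathbb R^d$, let $[x]^u\in\mathbb R^J$ equal $x$ in register $u$ and zero elsewhere.

**Outcomes.** Each outcome has a *step* $\sigma\in\mathbb Q^J$ and an *offset* $\omega$.

- Each mode $m$ has one *down* outcome, with $\sigma=-\mathbf 1_{J_m}$.
- Each transfer mode $m=(u\to v)$ has $d$ *up* outcomes, with $\sigma=2\cdot\mathbf 1_{J_m}-[\mathbf e_i]^u+[Q_m\mathbf e_i]^v$ for $i=1,\dots,d$.
- The mode "in" has one up outcome, with $\sigma=2\cdot\mathbf 1_{J_{\rm in}}+[x_0]^0$.
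- The mode "out" has one up outcome, with $\sigma=2\cdot\mathbf 1_{J_{\rm out}}$.
- Two *idle* outcomes have $\sigma=0$ and $\omega=\pm1$. All other outcomes have $\omega=0$.

This gives $6d+12=180$ outcomes. An up step of mode $m$ has entries in $[1,3]$ on $J_m$ and is zero elsewhere. Let $z(t)$ be the sum of the first $t$ steps.

**Experts.** For each mode $m$, define the linear form
$$f_m(z)=3\sum_{k\notin J_m}z_k$$
and its *guards*
$$f_m(z)+z_j\quad(j\in J_m),\qquad f_m(z)+z_m\pm2z_k\quad(k\notin J_m).$$
Let $\mathcal F$ contain all the forms $f_m$ and all their guards. It has $6\cdot240+2\cdot268=1976$ members. Put
$$\phi_1(z)=z_{\rm out},\qquad \phi_2(z)=\beta^\top z^4,\qquad \phi=\min\{\phi_1,\phi_2\}.$$

Each $f\in\mathcal F$ gives one *main* expert and two *shadow* experts, so $K=5928$. With $\varepsilon=1/(180dK)$, their losses on an outcome $(\sigma,\omega)$ are:

| expert | primary loss | secondary loss |
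|---|---|---|
| main $f$ | $f(\sigma)$ | $-2f(\sigma)-\lvert f(\sigma)\rvert+\omega$ |
| shadow $(f,i)$, $i=1,2$ | $f(\sigma)+1$ | $-2f(\sigma)-\varepsilon\phi_i(\sigma)+\omega$ |

Fix an integer $M\ge1$ that bounds the absolute values of these entries for all $x_0$. The table in Theorem 4 results from applying $\ell\mapsto(\ell+M)/(2M)$. We work with the unscaled losses. The threshold is then $0$, and EW has learning rate $1/(2M\sqrt t)$.

Note that $\varepsilon|\phi_i(\sigma)|\le1$ and $\min_hL^{(1)}_{t,h}=\min_{f\in\mathcal F}f(z(t))$. We also have the following property:

> **(P)** Let $\sigma$ be a step of mode $m$. Then $f_m(\sigma)=0$. Every other $f\in\mathcal F$ has $f(\sigma)\ge1$ if the step is up, and $f(\sigma)\le-1$ if it is down.

Indeed, all coefficients of all forms are nonnegative. A guard of $m$ has coefficient $1$ on a coordinate in $J_m$. A form belonging to another mode has coefficient at least $1$ on the private coordinate of $m$.

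### 5.3 Lower bound

*Proof of Theorem 4, part 1.* Let $w$ be an accepted word of length $n$, and put $\gamma=\beta^\top A_wx_0\in(0,1]$.

**The sequence.** Visit the mode "in". For each letter $a$ of $w$, visit $0\to a$, then $a\to3$, then $3\to0$. Finally visit $0\to4$. This makes $k=3n+2$ *stages*.

Let $s$ be the largest integer such that $(M+1)(3k+1)s\le T$ and $sA_{w'}x_0$ is integral for every prefix $w'$ of $w$. Then $s=\Omega(T)$.

Each stage has a phase of $s$ up outcomes of its mode, followed by a phase of $2s$ down outcomes. The first stage ends at $z=[sx_0]^0$. If a transfer stage $m=(u\to v)$ starts at $[sx]^u$, play its $i$-th up outcome $sx_i$ times. Its two phases then end at
$$2s\,\mathbf 1_{J_m}+[sQ_mx]^v\qquad\text{and}\qquad[sQ_mx]^v .$$
After the last stage, add a final phase of $s$ up outcomes of "out".

**The benchmarks.** At the end of every phase, $z$ is nonnegative and supported on $J_m$ for the current mode $m$. So all forms are nonnegative and $f_m(z)=0$. The best primary loss is therefore $0$.

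Let $W_t=\max_hL^{(2)}_{t,h}$. At the end of a phase, main experts have secondary loss at most $0$, and shadows have at most $-\varepsilon\phi(z)$. After a down phase, $z_{\rm out}=0$ and $\beta^\top z^4\in\{0,s\gamma\}$. Thus $\phi(z)=0$ and $W_t\le0$.

After the final phase, $\phi(z)=\min\{2s,s\gamma\}=s\gamma$. Every main expert then has secondary loss at most $-s$, by (P) applied to the up phase of "in" or of "out". So at that time $W_t\le-\varepsilon\gamma s$.

**Stopping early.** Fix an algorithm for the threshold problem, and let $R$ be its worst-case regret plus $2$. At the end $t$ of any phase, $|W_t|\le Mt\le T-t$. We can therefore fill the remaining rounds with idle outcomes whose offsets have sum $\bar\omega$ satisfying $-2<W_t+\bar\omega\le0$.

The completed sequence satisfies the promise. Idle rounds leave the best primary loss unchanged, cannot reduce the learner's primary loss, and add exactly $\bar\omega$ to its secondary loss. Hence, at the end of every phase,
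$$L^{(1)}_{t,\mathcal A}\le R,\qquad L^{(2)}_{t,\mathcal A}\le W_t+R. \tag{1}$$

**The learner gains no slack.** Put
$$U=3L^{(1)}_{t,\mathcal A}+L^{(2)}_{t,\mathcal A},\qquad D=L^{(1)}_{t,\mathcal A}+L^{(2)}_{t,\mathcal A}.$$
By (P) and the loss table, every expert has $3\ell^{(1)}+\ell^{(2)}\ge0$ on up outcomes and $\ell^{(1)}+\ell^{(2)}\ge0$ on down outcomes. So $U$ does not decrease in an up phase, and $D$ does not decrease in a down phase.

By (1), after an up phase $D=U-2L^{(1)}_{t,\mathcal A}\ge U-2R$. After a down phase $U=3D-2L^{(2)}_{t,\mathcal A}\ge3D-2R$. If $U_j$ is the value after stage $j$, then $U_0=0$ and $U_j\ge3U_{j-1}-8R$. Thus $U_k\ge-4(3^k-1)R$.

After the final up phase, (1) gives $U_k\le U\le4R-\varepsilon\gamma s$. We conclude that
$$R\ge\frac{\varepsilon\gamma s}{4\cdot3^k}=\Omega(T).\qquad∎$$

### 5.4 Algorithm

The upper bound must cover every sequence, including those that interleave modes or make coordinates negative. Define
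$$C_m=\{z:\ z_j\ge0\text{ for all }j\in J_m,\quad z_m\ge2|z_k|\text{ for all }k\notin J_m\}.$$
This is the set where no guard of $m$ lies below $f_m$.

**Lemma 4.** *Suppose no word is accepted. There is a function $\Psi:\mathbb R^J\to\mathbb R$ such that:*

- *$\Psi$ is $20d$-Lipschitz for $\|\cdot\|_\infty$;*
- *$\Psi(0)=0$ and $\Psi\ge\phi$;*
- *$\Psi(z+\sigma)\le\Psi(z)$ whenever $\sigma$ is a step of mode $m$ and both $z$ and $z+\sigma$ lie in $C_m$.*

**Sketch of the proof.** On each $C_m$, we measure the largest acceptance margin that can still be reached from the stored vector. The guards force different sets $C_m$ to meet only where all mass lies in one register. The local definitions agree there, so they combine into one Lipschitz function. Appendix B gives the full proof.

*Proof of Theorem 4, part 2.* Offsets are common to all experts and affect neither EW nor its regrets, so we drop them. A round $t$ with an outcome of mode $m$ is *clean* if
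$$f(z(t-1))\ge f_m(z(t-1))+1\quad\text{for all }f\in\mathcal F\setminus\{f_m\}.$$
Otherwise it is *dirty*. Idle rounds are neither. Let $N$ be the number of dirty rounds.

**Only dirty rounds raise the potential.** A step of mode $m$ lowers the difference between a guard of $m$ and $f_m$ by at most $1$. So a clean round starts and ends in $C_m$, and does not raise $\Psi$. Every step has norm at most $3$, so a dirty round raises $\Psi$ by at most $60d$. Lemma 4 gives
$$\varepsilon\phi(z(T))\le60d\,\varepsilon N=\frac N{3K}.$$
Consider the shadow $(f,i)$ for which $f$ minimizes $f(z(T))$ and $i$ minimizes $\phi_i(z(T))$. Its secondary loss shows that
$$\max_hL^{(2)}_{T,h}\ge-2\min_hL^{(1)}_{T,h}-\frac N{3K}. \tag{2}$$

**Every dirty round benefits EW.** In any round, $2\ell^{(1)}+\ell^{(2)}$ equals $-|f(\sigma)|$ for the main expert $f$, and is at most $3$ for a shadow.

In a dirty round of mode $m$, choose $f\ne f_m$ with the least value of $f(z(t-1))$. Its cumulative primary loss is within $1$ of the best. The learning rate is at most $1$, so EW gives it probability at least $e^{-1}/K\ge1/(3K)$. By (P), $|f(\sigma)|\ge1$.

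Each shadow trails its main expert by $t-1$ before round $t$. The shadows therefore have total probability at most $2\exp(-(t-1)/(2M\sqrt t))$, which is summable. So, for an absolute constant $C_0$,
$$2L^{(1)}_{T,\mathcal A}+L^{(2)}_{T,\mathcal A}\le-\frac N{3K}+C_0. \tag{3}$$

Combining (2) and (3) gives $\mathrm{Reg}^{(2)}\le-2\,\mathrm{Reg}^{(1)}+C_0$. Lemma 3 now bounds both regrets by $C\sqrt T$. ∎

### 5.5 Consequences

**Corollary 5.**

1. *Achievability is undecidable when the experts are binary classifiers, the outcomes are finitely many applicant populations, and the losses are the probabilities of an error and of a false negative.*
2. *For an unachievable rational table, let $T^*$ be the first horizon with $V_T>B_T$. No computable function of the table's description length bounds $T^*$.*
3. *If ZFC is consistent, there is a rational table on which EW has regret $O(\sqrt T)$ on both losses, but whose achievability ZFC does not prove.*

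*Proof.* For part 1, turn each outcome $y$ of a table into a population with a uniform label. An applicant's features are $K$ predictions, independent given the label, and classifier $h$ outputs the $h$-th. This prediction errs with probability $\ell^{(2)}(h,y)/2$ on a positive label. It errs with probability $(1+\ell^{(1)}(h,y)-\ell^{(2)}(h,y))/2$ on a negative label. The two losses become $(1+\ell^{(1)})/4$ and $\ell^{(2)}/4$, which divides both regrets by $4$.

For part 2, note that $V_T$ is the value of a finite rational linear program. Its variables are the regret bound and the distributions played after each history. Also, $B_T$ is computable and irrational, so we can compare the two. By Theorem 1, a computable bound on $T^*$ would decide achievability.

For part 3, every unachievable table has a ZFC proof of that fact, consisting of the linear program at $T^*$ and Theorem 1. Suppose every achievable table in the family of Theorem 4 also had a proof of achievability. By consistency, searching through all proofs would decide the family, a contradiction. ∎

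## 6 Discussion

We have described when the goal of Blum and Shao can be met without restricting the order of outcomes. With arbitrary advice, or with two fixed experts, every failure is explained by a two-phase example like theirs. With a larger fixed pool, exposing a failure can require an arbitrarily long computation.

The undecidability concerns whether $\nu$ is exactly zero. By Theorem 1, $V_T/T$ approximates $\nu$ to any desired accuracy. The difficulty is that a positive $\nu$ has no computable lower bound in terms of the size of the table's description.

Several questions remain open. We have not tried to minimize the number of experts, and we do not know whether the case $K=3$ is decidable. Our tables rely on exact linear relations among their entries, so generic tables may be easier. Finally, with several secondary losses the Pareto fronts have higher dimension, and we do not know what replaces the single exchange rate in Theorem 2.

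## Broader Impact

This work is theoretical. It shows that no automatic procedure can always determine whether a given pool of decision rules supports this guarantee for the people affected by the decisions. A system that promises the guarantee needs a sufficient condition, an assumption on the sequence of outcomes, or an explicit tolerance.

## A Proofs of Lemmas 1 and 3

*Proof of Lemma 1.* For real $x$ and $u\in[-2,2]$, convexity in $u$ gives
$$\cosh(\eta(x+u))\le\cosh(\eta x)\cosh(2\eta)+\tfrac u2\sinh(\eta x)\sinh(2\eta).$$
Sum over coordinates and use $\langle g_t,u_t\rangle\le0$. The potential $\sum_j\cosh(\eta\Delta_{t,j})$ grows by a factor of at most $\cosh(2\eta)\le e^{2\eta^2}$ per step. It starts at $2K$, so
$$\tfrac12e^{\eta\|\Delta_T\|_\infty}\le2Ke^{2\eta^2T}.$$
Hence $\|\Delta_T\|_\infty\le\ln(4K)/\eta+2\eta T=B_T$. ∎

*Proof of Lemma 3.* Let $L_t$ be the vector of cumulative primary losses, let $\eta_t=1/\sqrt t$, and put
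$$\Phi_\eta(L)=-\frac1\eta\ln\Big(\frac1K\sum_he^{-\eta L_h}\Big)=\min_p\Big\{p^\top L+\frac{\mathrm{KL}(p\,\|\,\mathrm{uniform})}\eta\Big\}.$$
The divergence lies in $[0,\ln K]$. Therefore $0\le\Phi_\eta(L)-\min_hL_h\le(\ln K)/\eta$, and
$$0\le\Phi_{\eta_{t+1}}(L)-\Phi_{\eta_t}(L)\le(\sqrt{t+1}-\sqrt t)\ln K .$$

Let $\mu_t=\Phi_{\eta_t}(L_t)-\Phi_{\eta_t}(L_{t-1})$. Then
$$\sum_{t\le T}\mu_t=\Phi_{\eta_T}(L_T)-\sum_{t<T}\big(\Phi_{\eta_{t+1}}(L_t)-\Phi_{\eta_t}(L_t)\big),$$
which is within $\sqrt T\ln K$ of $\min_hL_{T,h}$. By Jensen's inequality and Hoeffding's lemma, the loss of EW in round $t$ lies in $[\mu_t,\mu_t+\eta_t/8]$. Finally, $\sum_t\eta_t/8\le\sqrt T/4$. ∎

## B Proof of Lemma 4

**Step 1: the remaining acceptance margin.** For $x\in\mathbb R^d$, let
$$\psi(x)=\max\Big\{0,\ \sup_w\beta^\top A_wx\Big\}.$$
This function is nonnegative and subadditive. It is $1$-Lipschitz for $\|\cdot\|_1$, because $\|A_w^\top\beta\|_\infty\le1$. It satisfies $\psi(x)\ge\beta^\top x$, and $\psi(Q_mx)\le\psi(x)$ for every transfer mode. Since no word is accepted, $\psi(x_0)=0$.

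**Step 2: one function for each mode.** For a transfer mode $m=(u\to v)$, put $x=z^u-z_m\mathbf 1$ and $x'=z^v-z_m\mathbf 1$, and define
$$\theta_m(z)=\max\{\psi(Q_mx+x'),\ \psi(x)-\mathbf 1^\top x'\}.$$
For the other two modes, define
$$\theta_{\rm in}(z)=\psi(z^0-z_{\rm in}\mathbf 1),\qquad\theta_{\rm out}(z)=\psi(z^4-z_{\rm out}\mathbf 1).$$
Let $\Psi_m(z)=\theta_m(z)+\max_{k\notin J_m}|z_k|$. These functions have four properties.

(a) *Each $\Psi_m$ is $5d$-Lipschitz for $\|\cdot\|_\infty$.* A change of size $\tau$ in $z$ moves each of $x,x'$ by at most $2d\tau$ in $\|\cdot\|_1$. So $\Psi_m$ changes by at most $(4d+1)\tau$. The same estimate covers "in" and "out".

(b) *A step of mode $m$ does not increase $\Psi_m$.* Such a step leaves the coordinates outside $J_m$ unchanged, and adding a multiple of $\mathbf 1_{J_m}$ leaves $\theta_m$ unchanged. This handles all down steps and the up step of "out".

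The up step of "in" adds $x_0$ to the argument of $\psi$. By subadditivity, this does not increase it.

An up step of a transfer mode replaces $(x,x')$ by $(x-\mathbf e_i,\ x'+Q_m\mathbf e_i)$. The first term of $\theta_m$ is unchanged. In the second, $\psi(x)$ rises by at most $1$, while $\mathbf 1^\top x'$ rises by exactly $1$.

(c) *If mode $m$ uses register $j$ and $\zeta\ge0$, then $\Psi_m([\zeta]^j)=\psi(\zeta)$.* This is immediate for "in" and "out". At the source of a transfer mode, the value is $\max\{\psi(Q_m\zeta),\psi(\zeta)\}=\psi(\zeta)$. At its destination, the value is $\max\{\psi(\zeta),-\mathbf 1^\top\zeta\}=\psi(\zeta)$. In particular, $\Psi_m(0)=0$.

(d) *$\Psi_m\ge\phi$ everywhere.* If $m\ne{\rm out}$, then $\Psi_m(z)\ge|z_{\rm out}|\ge\phi(z)$. Also $\Psi_{\rm out}(z)\ge\beta^\top(z^4-z_{\rm out}\mathbf 1)=\phi_2(z)$.

**Step 3: comparing different modes.** We claim that
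$$|\Psi_m(z)-\Psi_{m'}(z')|\le20d\,\|z-z'\|_\infty\qquad\text{for all }z\in C_m,\ z'\in C_{m'}. \tag{4}$$
For $m=m'$ this follows from (a). Otherwise, put
$$\tau=\|z-z'\|_\infty,\qquad a=\max_{k\notin J_m}|z_k|,\qquad a'=\max_{k\notin J_{m'}}|z'_k| .$$
The private coordinate of $m$ is outside $J_{m'}$. Hence $2a\le z_m\le a'+\tau$. By symmetry, $2a'\le a+\tau$. It follows that $a,a'\le\tau$.

Let $\hat z$ agree with $z$ on $J_m\cap J_{m'}$ and vanish elsewhere. Outside this intersection, each coordinate has absolute value at most $\tau$ in one of $z,z'$, and so at most $2\tau$ in both. Thus $\hat z$ is within $2\tau$ of both $z$ and $z'$.

The vector $\hat z$ is either zero or a nonnegative vector in one shared register. By (c), $\Psi_m(\hat z)=\Psi_{m'}(\hat z)$. Two applications of (a) prove (4).

**Step 4: extension.** Following McShane (1934), define
$$\Psi(z)=\inf_{m,\ z'\in C_m}\big\{\Psi_m(z')+20d\,\|z-z'\|_\infty\big\}.$$
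This function is finite and $20d$-Lipschitz. By (4), it equals $\Psi_m$ on $C_m$. So $\Psi(0)=0$, and (b) gives the required monotonicity along steps. Finally, $\phi$ is $2$-Lipschitz, so (d) shows that every term in the infimum is at least $\phi(z)$. ∎
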